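# A Regularized SQP Method under a Local Error Bound: Sharp Dimension-Independent Orders of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stabilized sequential quadratic programming (SQP) methods converge rapidly on degenerate nonlinear programs, but their established orders do not exceed two. This paper adds a new local phase to the globally convergent method of Gill, Kungurtsev and Robinson. Each local iteration evaluates the KKT matrix once, at a predicted point, and the KKT residual $s$ times. The iterates that are tested for the local phase, or produced by it, are assumed to have a KKT limit point satisfying a local error bound and a semidefinite curvature condition. Both conditions follow from second-order sufficiency. Neither requires a constraint qualification, strict complementarity or an isolated solution.

With Lipschitz second derivatives, the R-order is at least $2$ for $s=1$, and at least $\frac12\big(s+2+\sqrt{(s+2)^2-8}\,\big)$ for $s\ge2$. With third derivatives that are Hölder continuous with exponent $\alpha\in(0,1]$, the order for $s=1$ is at least $\min\{2+\alpha,1+\sqrt2\}$. Matching lower bounds are proved. In each of these smoothness classes, no deterministic method that follows each matrix evaluation by $s$ residual evaluations has a larger order in all dimensions, even with unlimited memory and on strongly convex problems.

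**Key words.** Nonlinear programming, degenerate constraints, stabilized SQP, error bounds, order of convergence, oracle complexity.

**AMS subject classifications.** 49M15, 65K05, 65Y20, 90C30, 90C55

## 1. Introduction

The subject of this paper is the speed with which a Newton-type method can solve

$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0,$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and the Lagrange multipliers need not be unique.

Gill, Kungurtsev and Robinson [8] analyze a globally convergent stabilized SQP method, `pdSQP2`, for this problem. Their main result [8, Theorem 4.4] gives superlinear convergence under two hypotheses. The second derivatives must be Lipschitz continuous, and a subsequence of the so-called V-O iterates must converge to a KKT pair whose neighboring multipliers satisfy the second-order sufficient conditions (SOSC). The underlying estimate has order $1+\gamma$ for a parameter $\gamma<1$.

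The local theory of stabilized SQP begins with Wright [18] and Hager [9]. Fernández and Solodov [7] obtain quadratic convergence from the SOSC alone. For equality constraints, Izmailov and Solodov [12] need only a noncritical multiplier. Recently, Wu, Wang and Hu [20] have obtained Q-quadratic convergence of the primal iterates by correcting the multipliers, and Hang and Sarabi [10] have extended the method to composite problems.

These methods use one KKT residual and one KKT matrix per iteration. Reusing a matrix for $s$ residuals gives order $s+1$ for nonsingular equations (Shamanskii [15]). Fan [5, 6] obtains the same order for smooth equations under a local error bound.

The orders $2$ and $s+1$ are not the best that these evaluations allow. Let $\alpha=0$ denote Lipschitz second derivatives, and let $\alpha\in(0,1]$ denote $\alpha$-Hölder third derivatives. Define

$$\rho(s,\alpha)=\begin{cases}\min\{2+\alpha,\ 1+\sqrt2\},& s=1,\\[2pt] \tfrac12\big(s+2+\sqrt{(s+2)^2-8}\,\big),& s\ge2.\end{cases}\tag{1.1}$$

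The following results are established.

- A local phase is added to `pdSQP2` without loss of its global convergence properties (Theorem 3.1). The combined method has R-order at least $\rho(s,\alpha)$ at a KKT limit point that satisfies an error bound and a semidefinite curvature condition (Theorem 4.2).
- These two conditions are strictly weaker than the SOSC (Lemma 4.1 and the remark that follows it). With $\alpha=0$, the theorem therefore applies under the hypotheses of [8, Theorem 4.4].
- No deterministic method with the same pattern of evaluations has an order larger than $\rho(s,\alpha)$ that is valid in all dimensions (Theorem 5.1).

Some values are given below. The earlier orders 3 and 4 are those of [5, 6] for smooth equations.

| Residuals per matrix | Lipschitz derivatives | Earlier order | Sharp order |
|---|---|---|---|
| 1 | second | 2 | $2$ |
| 1 | third | 2 | $1+\sqrt2\approx2.414$ |
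| 2 | second | 3 | $2+\sqrt2\approx3.414$ |
| 3 | second | 4 | $(5+\sqrt{17})/2\approx4.562$ |

Several ingredients come from earlier work. King [13] and Werner [16] obtained order $1+\sqrt2$ for nonsingular equations by evaluating the derivative at a predicted midpoint, and the iteration for $s=1$ is a regularized form of their method. For $s\ge2$, the predicted solution is a better evaluation point than the midpoint. No earlier source for the resulting orders is known to the author.

The regularization is of Levenberg–Marquardt type, whose analysis under an error bound is due to Yamashita and Fukushima [21]. It avoids the rank estimate needed to reduce a degenerate problem to a regular one, as in Izmailov and Solodov [11]. The coupling of a trial local phase to a global method follows Wright [19].

The lower bounds use an adversary that introduces new orthogonal directions, an idea of Nemirovsky and Yudin [14]. Limits on the order of convergence are given by Brent, Winograd and Wolfe [3] for scalar equations, and by Woźniakowski [17] for stationary iterations. Arjevani, Shamir and Shiff [1] prove doubly logarithmic lower bounds for second-order methods. The additional difficulty here is that gradients and Hessians may be evaluated at different points, and the exact order is required.

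Section 2 describes the method. Its global and local convergence are treated in Sections 3 and 4. The lower bounds are proved in Section 5.

### 1.1. Notation and terminology

Norms are Euclidean. The gradient of $f$ is $g$, the Jacobian of $c$ is $J$, and $v=(x,y)$ is a primal-dual pair. Define

$$z(v)=g(x)-J(x)^Ty,\qquad H(v)=\nabla^2f(x)-\sum_i y_i\nabla^2c_i(x).$$

Index-set subscripts select components of vectors, columns of $J$, and rows and columns of $H$. A *residual evaluation* provides the vectors $c$ and $z$ at one point. A *matrix evaluation* provides $J$ and $H$ at one point.

A *KKT pair* satisfies $c(x)=0$ and $\min(x,z(v))=0$. It is a *second-order KKT pair* if, in addition, $p^TH(v)p\ge0$ whenever $J(x)p=0$ and $p_i=0$ for all $i$ with $x_i=0$.

A sequence $v_k\to v^*$ has *R-order at least* $\rho$ if $\|v_k-v^*\|=O(\exp(-c_0\rho^k))$ for some $c_0>0$. Exact arithmetic is assumed, and the following assumption is in force throughout.

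**Assumption 1.1.** *A number $\alpha\in[0,1]$ is fixed. The functions $f$ and $c$ have locally Lipschitz second derivatives. If $\alpha>0$, they also have third derivatives that are locally Hölder continuous with exponent $\alpha$.*

The algorithm does not use the value of $\alpha$.

## 2. The Regularized SQP Method

### 2.1. The reduced equations

Given a pair $v=(x,y)$ and a threshold $\tau>0$, define

$$\mathcal A=\{i:x_i<\tau\},\qquad \mathcal D=\{i:z_i(v)<\tau\},\qquad \mathcal F=\{1,\dots,n\}\setminus\mathcal A.\tag{2.1}$$

The local phase works in the subspace $\mathcal V=\{(x,y):x_{\mathcal A}=0\}$ and seeks a zero of

$$\Phi(v)=\begin{pmatrix}c(x)\\ z_{\mathcal D}(v)\end{pmatrix},\qquad\text{with}\qquad \Phi'(v)=\begin{pmatrix}J_{\mathcal F}&0\\ H_{\mathcal D,\mathcal F}&-J_{\mathcal D}^T\end{pmatrix}.\tag{2.2}$$

If $\mathcal D=\mathcal F$, the Newton equations for $\Phi$ are the usual SQP equations on the active set. For a weakly active bound, both the variable and its multiplier are required to vanish, which prevents convergence to a negative bound multiplier. The system may therefore be overdetermined as well as rank deficient.

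### 2.2. The local iteration

Iteration $k$ starts with a point $v_k\in\mathcal V$, its residual $\Phi(v_k)$, and a predicted step $d_k\in\mathcal V$. The regularization parameter and the point of the matrix evaluation are

$$\mu_k=\|\Phi(v_k)\|+\|d_k\|,\qquad w_k=\begin{cases}v_k+\frac12d_k,&s=1,\\ v_k+d_k,&s\ge2.\end{cases}\tag{2.3}$$

Let $B_k=\Phi'(w_k)$ and $S_k=-(B_k^TB_k+\mu_k^2I)^{-1}B_k^T$. Thus $S_kb$ minimizes $\|b+B_kd\|^2+\mu_k^2\|d\|^2$ with respect to $d$. Both primal and dual variables are regularized, whereas conventional stabilized SQP regularizes only the dual variables. The iteration is

$$\begin{aligned}u_1&=v_k+d_k+S_k\big(\Phi(v_k)+B_kd_k\big),\\ u_{i+1}&=u_i+S_k\Phi(u_i),\qquad i=1,\dots,s,\\ v_{k+1}&=u_s,\qquad d_{k+1}=u_{s+1}-u_s.\end{aligned}\tag{2.4}$$

It requires one matrix evaluation, followed by $s$ residual evaluations. The $s+1$ linear least-squares problems share one factorization.

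### 2.3. Algorithm summary

The local phase is monitored by three tests that need no further evaluations:

$$[x_k]_i\ge\tfrac12\tau\ \ (i\notin\mathcal A),\qquad z_i(v_k)\ge\tfrac12\tau\ \ (i\notin\mathcal D),\tag{2.5}$$

$$\mu_k\le\tfrac12\mu_{k-1},\qquad \|v_k-v_{k-1}\|\le\mu_{k-1}^{1/2}\qquad(k\ge1),\tag{2.6}$$

$$H_{\mathcal F}+\mu_k^{-1}J_{\mathcal F}^TJ_{\mathcal F}\succeq-\mu_k^{1/2}I\quad\text{at }w_k.\tag{2.7}$$

**Algorithm 1** Local run from $(v,\tau)$.

1. Form the sets (2.1). Reject the run unless $\mathcal A\cup\mathcal D=\{1,\dots,n\}$.
2. Obtain $v_0$ from $v$ by setting $x_{\mathcal A}=0$. Set $d_0=0$.
3. For $k=0,1,\dots$:
   - Compute $\mu_k$. Reject the run if (2.5) or (2.6) fails.
   - If $\mu_k=0$, stop if $v_k$ is a second-order KKT pair, and reject the run otherwise.
   - Evaluate $B_k$. Reject the run if (2.7) fails.
   - Compute $v_{k+1}$ and $d_{k+1}$ from (2.4).

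A run *survives* if it is never rejected. A run that stops is continued, by convention, with a constant sequence.

The *V-O iterates* of `pdSQP2` are those at which a measure of infeasibility and nonoptimality has decreased sufficiently [8, Section 2.1]. No other detail of that method is needed here.

**Algorithm 2** Regularized SQP method.

1. Execute `pdSQP2`, without its termination tests, until the next V-O iterate $v=(x,y)$.
2. Apply Algorithm 1 from $(v,\tau)$ for each positive $\tau$ among $1,x_1,\dots,x_n,z_1(v),\dots,z_n(v)$ in turn, passing to the next value only after a rejection.
3. If every run is rejected, return to Step 1 with the state of `pdSQP2` unchanged.

The *iterates* of Algorithm 2 are those of `pdSQP2`, followed by those of the surviving run, if there is one.

## 3. Global Convergence

The first result shows that a run cannot survive unless it converges to a KKT pair.

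**Theorem 3.1.** *Under Assumption 1.1, one of the following cases occurs.*

(A) *A run survives. Its iterates converge to a KKT pair $\bar v=(\bar x,\bar y)$, and its index sets are*

$$\mathcal A=\{i:\bar x_i=0\},\qquad\mathcal D=\{i:z_i(\bar v)=0\}.\tag{3.1}$$

*If $J_{\mathcal F}$ has constant rank near $\bar x$, then $\bar v$ is a second-order KKT pair.*

(B) *No run survives, and the iterates are exactly those of `pdSQP2`.*

**Proof.** Suppose that a run survives. By (2.6), $\mu_k\to0$ and the steps are summable. Hence $v_k$ converges to some $\bar v\in\mathcal V$ with $\Phi(\bar v)=0$. Test (2.5) shows that $\bar x_i>0$ for $i\notin\mathcal A$ and $z_i(\bar v)>0$ for $i\notin\mathcal D$. This gives (3.1). As $\mathcal A\cup\mathcal D$ contains every index, $\bar v$ is a KKT pair.

If the run stops, the second-order condition has been tested directly. Otherwise, $w_k\to\bar v$. Let $J_{\mathcal F}(\bar x)p=0$, and let $p_k$ be the projection of $p$ onto the null space of $J_{\mathcal F}$ at $w_k$. Constant rank implies that $p_k\to p$. Test (2.7) gives $p_k^TH_{\mathcal F}(w_k)p_k\ge-\mu_k^{1/2}\|p_k\|^2$, and the result follows in the limit. ∎

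In case (B), Theorem 3.1 of [8] applies unchanged. It assumes bounded primal iterates and uniformly convexified subproblems [8, Assumptions 3.1–3.3], and gives two alternatives. Either a subsequence converges to an infeasible stationary point of $\|c\|$, or the V-O iterates have a primal limit point. That point is a KKT point under the constant positive generator qualification, and a second-order KKT point under the Mangasarian–Fromovitz and weak constant rank conditions.

## 4. Local Convergence

Let $v^*=(x^*,y^*)$ be a KKT pair. In this section, $\mathcal A$ and $\mathcal D$ are the sets (3.1) at $v^*$. The function $\Phi$ is defined from these sets, and $\mathcal Z$ is its set of zeros in $\mathcal V$.

**Assumption 4.1.**

(i) *The KKT pair $v^*$ is a limit point of the sequence formed by the V-O iterates and the iterates of the surviving run, if any.*

(ii) *There is a $\kappa>0$ such that $\operatorname{dist}(v,\mathcal Z)\le\kappa\|\Phi(v)\|$ for all $v\in\mathcal V$ near $v^*$.*

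(iii) *There is a $\bar\mu>0$ such that $H_{\mathcal F}+\bar\mu^{-1}J_{\mathcal F}^TJ_{\mathcal F}\succeq0$ at every point of $\mathcal Z$ near $v^*$.*

The analysis has four steps. Assumption 4.1 is first related to the usual hypotheses. Estimates are then given for one regularized solve and for one iteration. These estimates determine the order of the recurrence (2.4). Finally, it is shown that some run survives.

In the next definition and lemma, $H$ and $J$ are evaluated at $v^*$. The multiplier $y^*$ is *critical* [12] if there are $p\ne0$ and $q$ such that, with $t=Hp-J^Tq$,

$$Jp=0,\qquad p_i=0\ \ (i\notin\mathcal D),\qquad t_i=0\ \ (i\notin\mathcal A),\qquad\min(p_i,t_i)=0\ \ (i\in\mathcal A\cap\mathcal D).$$

**Lemma 4.1.** *If $y^*$ is noncritical, then Assumption 4.1(ii) holds. If $p^THp>0$ for all nonzero $p$ with $Jp=0$ and $p_{\mathcal A}=0$, then parts (ii) and (iii) both hold. In particular, both follow from the SOSC at $v^*$.*

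**Proof.** A vector $(p,q)\in\mathcal V$ is in the null space of $\Phi'(v^*)$ when

$$p_{\mathcal A}=0,\qquad Jp=0,\qquad[Hp-J^Tq]_{\mathcal D}=0.$$

If $p\neq0$, these equations show that $y^*$ is critical. As $\mathcal F\subseteq\mathcal D$, they also give $p^THp=0$. Under either hypothesis, the null space is therefore $\mathcal N=\{(0,q):J_{\mathcal D}^Tq=0\}$.

The function $\Phi$ is affine in $y$, so $v^*+\mathcal N\subseteq\mathcal Z$. Let $v'$ be the projection of $v$ onto $v^*+\mathcal N$. Then, as $v\to v^*$,

$$\Phi(v)=\Phi(v)-\Phi(v')=\big(\Phi'(v^*)+o(1)\big)(v-v').$$

Part (ii) follows because $\Phi'(v^*)$ is injective on $\mathcal N^\perp$.

Under the second hypothesis, Finsler's lemma shows that $H_{\mathcal F}+\bar\mu^{-1}J_{\mathcal F}^TJ_{\mathcal F}$ is positive definite for some $\bar\mu>0$. Continuity gives (iii). ∎

Parts (ii) and (iii) do not imply the SOSC. For example, they hold at every KKT pair of a convex quadratic program, even if the minimizer is not unique, because $\Phi$ is affine and $H\succeq0$.

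In what follows, $\hat u$ denotes a point of $\mathcal Z$ nearest to $u$. The constant $L\ge1$ bounds both $\|\Phi'\|$ and the Lipschitz constant of $\Phi'$ near $v^*$.

**Lemma 4.2.** *Let Assumption 4.1(ii) hold. There is a constant $C$ with the following property. Let $w\in\mathcal V$ be sufficiently close to $v^*$, let $\mu>0$, and set*

$$B=\Phi'(w),\qquad h=\operatorname{dist}(w,\mathcal Z),\qquad S=-(B^TB+\mu^2I)^{-1}B^T.$$

*Then, for all vectors $b$ and $p$,*

$$\begin{aligned}\|Sb\|&\le\|p\|+C(1+h/\mu^2)\,\|b+Bp\|,\\ \|b+BSb\|&\le C(h+\mu^2)\,\|p\|+\|b+Bp\|.\end{aligned}\tag{4.1}$$

**Proof.** The first step is to establish a gap in the singular values (cf. Behling and Iusem [2]). Let $A=\Phi'(\hat w)$ and fix $d\in\mathcal V$. For small $t>0$, the error bound at $\hat w+td$ provides a zero $\hat w+td_t$ with $\|d-d_t\|\le\kappa\|Ad\|+o(1)$. Every limit point of $d_t$ as $t\to0$ lies in $\operatorname{null}(A)$. Hence $\operatorname{dist}(d,\operatorname{null}(A))\le\kappa\|Ad\|$, and the nonzero singular values of $A$ are at least $1/\kappa$.

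As $\|B-A\|\le Lh$, each singular value $\sigma$ of $B$ is either at least $1/(2\kappa)$ or at most $Lh$. The singular values of $S$ are $\sigma/(\sigma^2+\mu^2)$, so

$$\|S\|\le\max\{2\kappa,\ Lh/\mu^2\}.$$

Moreover, $\|SB\|\le1$, $\|I+BS\|\le1$ and $(I+BS)B=-\mu^2S^T$. Applying $S$ and $I+BS$ to $b=(b+Bp)-Bp$ gives (4.1). ∎

The next lemma describes one iteration in terms of a number $\eta$ that bounds the relative error of the predicted step.

**Lemma 4.3.** *Let Assumptions 1.1 and 4.1(ii) hold. There is a constant $C\ge1$ with the following property. Suppose that $\|v_k-v^*\|+\|d_k\|$ is sufficiently small, that $\mu=\mu_k>0$, and that*

$$\|\Phi(v_k+d_k)\|\le L\eta\mu,\qquad\mu\le\eta\le1,\qquad\text{and}\quad\mu^\alpha\le\eta\ \text{ if }s=1.\tag{4.2}$$

*Set $(E,\zeta)=(\eta\mu^2,\mu)$ if $s=1$, and $(E,\zeta)=(\mu^2,\eta\mu)$ if $s\ge2$. Then*

$$\mu_{k+1}\le CE\zeta^{s-1},\qquad\|\Phi(v_{k+1}+d_{k+1})\|\le C\zeta\mu_{k+1},\tag{4.3}$$

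$$\|v_{k+1}-v_k\|\le C\mu,\qquad\mu_{k+1}\le C\|\Phi(v_{k+1})\|.\tag{4.4}$$

**Proof.** All implied constants depend only on $s$ and on the problem near $v^*$. In both cases,

$$E\le\mu^2\le\zeta\le\mu,\qquad\eta\mu\le\zeta,\qquad\zeta E/\mu^2=\eta\mu,\qquad\zeta\eta\mu\le E.\tag{4.5}$$

The error bound, (2.3) and (4.2) give $h=\operatorname{dist}(w_k,\mathcal Z)=O(\zeta)$. The factors in (4.1) therefore satisfy $1+h/\mu^2=O(\zeta/\mu^2)$ and $h+\mu^2=O(\zeta)$.

Let $u_0=v_k+d_k$ and $M(u)=\Phi(v_k)+B_k(u-v_k)$. The first claim is that

$$\|u-u_0\|=O(\eta\mu)\quad\text{implies}\quad\|\Phi(u)-M(u)\|=O(E).\tag{4.6}$$

The points $u$, $v_k$ and $w_k$ are within $O(\mu)$ of each other, so the error is $O(\mu^2)$. This proves (4.6) if $s\ge2$. It also does so if $s=1$ and $\alpha=0$, because then $\eta=1$. If $s=1$ and $\alpha>0$, Taylor expansion about the midpoint gives

$$\Phi(u)-\Phi(v_k)=\Phi'\big(\tfrac12(u+v_k)\big)(u-v_k)+O(\mu^{2+\alpha}).$$

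Since $\frac12(u+v_k)-w_k=\frac12(u-u_0)$, the error is $O(\eta\mu^2+\mu^{2+\alpha})=O(E)$.

Apply Lemma 4.2 with $b=M(u_0)$ and $p=\hat u_0-u_0$. Here $\|p\|=O(\eta\mu)$, and $b+B_kp=M(\hat u_0)=O(E)$ by (4.6). Together with (4.5), this gives $\|u_1-u_0\|=O(\eta\mu)$ and $M(u_1)=O(E)$. A second use of (4.6) yields

$$\|\Phi(u_1)\|=O(E),\qquad\|u_1-w_k\|=O(\zeta).$$

Now suppose that $\|u_i-w_k\|=O(\zeta)$ and $e_i=\|\Phi(u_i)\|=O(E)$. Apply Lemma 4.2 with $b=\Phi(u_i)$ and $p=\hat u_i-u_i$. Then $\|p\|\le\kappa e_i$, and the Lipschitz continuity of $\Phi'$ gives $\|b+B_kp\|=O(\zeta e_i)$. As $\zeta\le\mu$, it follows that

$$\|u_{i+1}-u_i\|=O(e_i),\qquad\|\Phi(u_i)+B_k(u_{i+1}-u_i)\|=O(\zeta e_i).$$

Hence $\|u_{i+1}-w_k\|=O(\zeta)$ and $e_{i+1}=O(\zeta e_i)$.

By induction, $e_s=O(E\zeta^{s-1})$, $\|d_{k+1}\|=O(e_s)$ and $e_{s+1}=O(\zeta e_s)$. These estimates and $\|u_s-w_k\|=O(\zeta)$ give (4.3) and (4.4). ∎

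The order of the recurrence can now be determined.

**Theorem 4.1.** *Let Assumptions 1.1 and 4.1(ii) hold, and let $U$ be a neighborhood of $v^*$. If $\|v_0-v^*\|+\|d_0\|$ is sufficiently small, then the points $v_k$ and $w_k$ generated by (2.3)–(2.4) remain in $U$, and*

$$\mu_{k+1}\le C\mu_k^{s+1},\qquad\|v_{k+1}-v_k\|\le C\mu_k.\tag{4.7}$$

*Unless some $\mu_k$ is zero, $v_k$ converges to a point $\bar v\in\mathcal Z$ with R-order at least $\rho(s,\alpha)$, and $\|v_{k+1}-\bar v\|=O(\|v_k-\bar v\|^{s+1})$.*

**Proof.** The value $\eta=1$ always satisfies (4.2), and it gives (4.7). If $\mu_0$ is small, induction shows that $\mu_{k+1}\le\frac12\mu_k$, $C\mu_k\le\frac12$ and $\|v_k-v_0\|\le2C\mu_0$. Thus Lemma 4.3 applies at every iteration.

Suppose that no $\mu_k$ is zero. Then $v_k\to\bar v\in\mathcal Z$, with $\|v_k-\bar v\|\le2C\mu_k$. By (4.4), $\mu_k\le CL\|v_k-\bar v\|$ for $k\ge1$. This proves the last estimate of the theorem.

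For the R-order, define $\eta_0=1$ and

$$\eta_{k+1}=\max\{C\mu_k,\ \mu_{k+1}^\alpha\}\quad(s=1),\qquad\qquad\eta_{k+1}=C\eta_k\mu_k\quad(s\ge2).$$

By (4.3) and induction, $\eta_k$ satisfies (4.2) for every $k$. Let $a_k=-\log(C\mu_k)>0$, $b_k=-\log\eta_k\ge0$ and $\rho=\rho(s,\alpha)$.

If $s\ge2$, then (4.3) gives

$$\begin{pmatrix}a_{k+1}\\ b_{k+1}\end{pmatrix}\ge\begin{pmatrix}s+1&s-1\\ 1&1\end{pmatrix}\begin{pmatrix}a_k\\ b_k\end{pmatrix}.$$

As $\rho^2=(s+2)\rho-2$, this matrix has the positive eigenvector $(\rho-1,1)$ with eigenvalue $\rho$. Both $a_1$ and $b_1$ are positive, so $a_k\ge c_0\rho^k$ for some $c_0>0$.

If $s=1$, then $a_{k+1}\ge2a_k+\min\{a_{k-1},\alpha a_k\}$ for $k\ge1$. As $\rho\le2+\min\{1/\rho,\alpha\}$, induction again gives $a_k\ge c_0\rho^k$. In both cases, $\|v_k-\bar v\|\le2\exp(-c_0\rho^k)$. ∎

The main result follows by showing that the tests do not reject this sequence.

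**Theorem 4.2.** *Let Assumptions 1.1 and 4.1 hold. Then Algorithm 2 enters a surviving run after finitely many steps. This run either stops at $v^*$, or converges to $v^*$ with R-order at least $\rho(s,\alpha)$ and satisfies*

$$\|v_{k+1}-v^*\|=O\big(\|v_k-v^*\|^{s+1}\big).$$

*Each iteration of the run uses one matrix evaluation and $s$ residual evaluations.*

**Proof.** Suppose that no run survives. Then there are V-O iterates $v=(x,y)$ arbitrarily close to $v^*$. At such an iterate, one of the thresholds tried is

$$\tau=\min\big(\{1\}\cup\{x_i:i\notin\mathcal A\}\cup\{z_i(v):i\notin\mathcal D\}\big).$$

This number has a positive limit as $v\to v^*$. For $v$ sufficiently close to $v^*$, the sets (2.1) are therefore $\mathcal A$ and $\mathcal D$, and Theorem 4.1 applies to the run.

Test (2.5) holds because the run stays arbitrarily close to $v^*$. Test (2.6) follows from (4.7). Since $\operatorname{dist}(w_k,\mathcal Z)=O(\mu_k)$ and $\mu_k\le\bar\mu$, Assumption 4.1(iii) gives

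$$H_{\mathcal F}+\mu_k^{-1}J_{\mathcal F}^TJ_{\mathcal F}\succeq H_{\mathcal F}+\bar\mu^{-1}J_{\mathcal F}^TJ_{\mathcal F}\succeq-O(\mu_k)I\quad\text{at }w_k,$$

which implies (2.7). If some $\mu_k$ is zero, the same assumption shows that $v_k$ is a second-order KKT pair. Thus the run survives, a contradiction.

By Theorem 3.1, the surviving run converges. Its limit is $v^*$ by Assumption 4.1(i), and its index sets are $\mathcal A$ and $\mathcal D$ by (3.1). If it does not stop, then $\|v_k-v^*\|+\|d_k\|\to0$, and Theorem 4.1 may be applied from a sufficiently late iteration. ∎

Assumption 4.1(iii) is used only to pass the two curvature tests in Algorithm 1. If these tests are omitted, Theorem 4.2 holds under parts (i) and (ii) alone, and hence for any noncritical limit multiplier. The second-order assertion of Theorem 3.1(A) is then lost.

## 5. Lower Bounds

It suffices to consider problems with $m=0$ and a positive minimizer. A residual evaluation is then a gradient evaluation, and a matrix evaluation is a Hessian evaluation.

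**Definition 5.1.** *In iteration $k=0,1,\dots$, a* method of type $s$ *announces an estimate $x_k$ and a* Hessian point $q_0$*, and receives $f(q_0)$ and $\nabla^2f(q_0)$. For $i=1,\dots,s$ in turn, it then names a* gradient point $q_i$ *and receives $f(q_i)$ and $\nabla f(q_i)$. Each choice is an arbitrary deterministic function of all the data already received.*

Redundant evaluations put other methods in this form. This covers methods that use fewer evaluations, and methods that begin with a finite phase of a different kind.

**Theorem 5.1.** *Let $s\ge1$, $\alpha\in[0,1]$ and $R>\rho(s,\alpha)$. There is a dimension $n$ with the following property. For every method of type $s$ on $\mathbb R^n$, there are a strongly convex $f$ satisfying Assumption 1.1 and a constant $C$ such that the minimizer $x^*$ satisfies*

$$\|x_k-x^*\|\ge\exp(-CR^k)\quad\text{for all }k.$$

*The minimizer may be taken arbitrarily close to any prescribed $x^\circ>0$. If $s\ge2$, then $f$ may be taken of class $C^r$ for any prescribed finite $r$, with $n$ depending on $r$.*

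The proof occupies the rest of this section.

### 5.1. Perturbations that preserve the data

The function is built while the method runs, starting from $\frac12\|x-x^\circ\|^2$. It may be changed after a point has been named and before the data at that point are returned. Let $\xi$ denote the minimizer of the current function. A *move of size* $\delta$ adds

$$\varphi=-2\delta\,\ell\,\Psi/\Psi(\xi)\tag{5.1}$$

to $f$. Here $\Psi$ is smooth and compactly supported, with $\Psi(\xi)\neq0$. The function $\ell$ is affine, with $\|\nabla\ell\|=1$ and $\ell(\xi)=0$.

**Lemma 5.1.**

(i) *A move preserves the data at an earlier point $q$ outside the support of $\Psi$. It also preserves them if $\ell(q)=0$, provided that $\Psi(q)=0$ for a gradient point and $\nabla\Psi(q)=0$ for a Hessian point.*

(ii) *Suppose that $\|\nabla^2f-I\|\le\frac13$ throughout the construction, and that each size is at most $\frac1{100}$ of the preceding size. Then a move displaces the minimizer by at most $3\delta$, and $\ell\ge\frac12\delta$ at all subsequent minimizers.*

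**Proof.** Part (i) follows from the product rule. For (ii), the new gradient at $\xi$ is $-2\delta\nabla\ell$. The new minimizer is therefore $\xi'=\xi+2\delta\bar H^{-1}\nabla\ell$, where $\bar H$ is an average of Hessians and has eigenvalues in $[\frac23,\frac43]$. Hence $\|\xi'-\xi\|\le3\delta$ and $\ell(\xi')\ge\delta$. All later displacements sum to at most $3\delta/99$. ∎

Let $\theta_k=\theta_0^{R^k}$, with $\theta_0>0$ small. Implied constants below are independent of $k$ and $\theta_0$. Terms written $o(1)$ tend to zero with $\theta_0$, uniformly in $k$.

In each construction, the norms of the perturbations in the required smoothness class have a sum that is $o(1)$. This ensures the Hessian bound of Lemma 5.1 and gives a limit function $f$ in that class. The limit function reproduces all the data, and its minimizer $x^*$ is the limit of the points $\xi$. In particular, $\|x^*-x^\circ\|=o(1)$.

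Fix a smooth function $\chi$ that equals one for $\|x\|\le\frac12$ and zero for $\|x\|\ge1$. Write $\chi_t(x)=\chi((x-\xi)/t)$.

### 5.2. The case $s=1$ and $R>2+\alpha$

Let $n=4$. Suppose that, at the start of iteration $k$, all earlier evaluation points are at distance at least $\theta=\theta_k$ from $\xi$.

Return the data at $q_0$ without a move. When $q_1$ is named, choose $t\in\{\theta/2,\theta/4\}$ such that $\|q_0-\xi\|\notin(t/2,t)$. Choose $\ell$ to vanish at $\xi$, $x_k$, $q_0$ and $q_1$. Make the move with $\Psi=\chi_t$ and $\delta=2\theta_{k+1}$.

As $\nabla\Psi(q_0)=0$, all data are preserved. By Lemma 5.1(ii), the points $x_k$, $q_0$ and $q_1$ stay at distance at least $\theta_{k+1}$ from every later minimizer. This continues the induction.

The derivatives of $\varphi$ of order $j\le4$ are $O(\theta^{R+1-j})$. By interpolation, its $C^{3,\alpha}$ norm is $O(\theta^{R-2-\alpha})$, where $C^{3,0}$ means $C^3$. These norms are summable, and $\|x_k-x^*\|\ge\theta_{k+1}$ for all $k$, as required.

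### 5.3. The remaining cases

If $s=1$, let $\rho=1+\sqrt2$ and $r=4$. If $s\ge2$, let $\rho=\rho(s,\alpha)$ and fix any integer $r\ge4$. It remains to construct a function of class $C^r$ when $R>\rho$, and it may be assumed that $R<\rho+1$. Choose $\sigma$, an integer $N$, and $n$ such that

$$\sigma=\frac{R-\rho}{3s},\qquad\rho R^{1-N}<\frac{\sigma}{2r},\qquad n=N(s+1)+2.$$

During iteration $k$, write $\theta=\theta_k$ and $T=\theta^{\sigma/(2r)}$. The evaluation points of iterations $k-N+1,\dots,k$ are called *recent*, and earlier ones are called *old*.

One move is made when each $q_i$ is named. Its size is $\delta_i$. Its affine function $\ell_i$ is chosen to vanish at $\xi$, at $x_k$, and at all recent points named so far, including $q_i$. The value of $n$ makes this possible.

**The inductive hypothesis.** At the start of iteration $k$, two properties are required.

(a) The estimate and evaluation points of each iteration $j<k$ stay at distance at least $\theta_{j+1}^\rho$ from all minimizers that follow that iteration.

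(b) There are affine functions $\nu$ and $\lambda$, with gradients of norm at most one, such that $\nu$ vanishes at all recent points and $\lambda$ vanishes at all recent Hessian points. Their values at $\xi$ are

$$\nu(\xi)=\varepsilon=\theta^a,\qquad\lambda(\xi)=\eta=\theta^b,$$

where

$$(a,b)=(\rho-1,1)\ \text{ if }s\ge2,\qquad\quad(a,b)\in\{(\rho,1),\,(2,\sqrt2)\}\ \text{ if }s=1.\tag{5.2}$$

For $k=0$, constant functions suffice. In every case $1\le b<a\le\rho$. If $s\ge2$, then $\varepsilon\le\eta^2$.

**Admissible polynomials.** By (a) and the choice of $N$, every old point is at distance greater than $T$ from $\xi$. Call a polynomial $\psi$ of degree at most three *admissible* if it has the following properties:

- its Taylor coefficients at $\xi$ are $O(1)$;
- $\psi=0$ at the recent gradient points already answered;
- $\nabla\psi=0$ at the recent Hessian points already answered.

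There are at most $N$ recent Hessian points. Hence, for some $t\in\{T,T/2,\dots,T/2^N\}$, the gradient of $\chi_t$ vanishes at all of them. A move with $\Psi=\psi\chi_t$ then preserves all the data. If its size satisfies $\delta=O(\theta^\sigma|\psi(\xi)|)$, then

$$\|\varphi\|_{C^r}=O(\theta^\sigma T^{-r})=O(\theta^{\sigma/2}).\tag{5.3}$$

Every move below satisfies (5.3), which gives the required summability.

**The move at the Hessian point.** When $q_0$ is named, use the admissible polynomial $\lambda\nu$ and the size

$$\delta_0=\theta^\sigma\varepsilon\eta.$$

The later sizes decrease rapidly, so the minimizer moves by $O(\delta_0)=o(1)\varepsilon$ during the iteration. Thus $\lambda(\xi)=\eta(1+o(1))$ and $\nu(\xi)=\varepsilon(1+o(1))$ throughout.

The next claim is that, wherever $q_0$ lies, one of two alternatives holds.

(P) There is a polynomial $\pi$ of degree at most two, with $O(1)$ coefficients at $\xi$, that vanishes at $q_0$ and at the other recent Hessian points. It satisfies $|\pi(\xi)|\ge\varepsilon/40$ for the rest of the iteration. If $s=1$, it is affine and $\|\nabla\pi\|\le1$.

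(Q) When $q_1$ is named, there is a move of size $\theta^\sigma\min\{\varepsilon^2,\varepsilon\eta^2\}$ that preserves the data and satisfies (5.3).

To prove the claim, let $\beta=\lambda(q_0)/\eta$ and $\gamma=\nu(q_0)/\varepsilon$.

*Case 1: $|\beta-1|>\frac1{10}$ and $s\ge2$.* Take

$$\pi=\lambda\big(\lambda-\lambda(q_0)\big)/\big(1+|\lambda(q_0)|\big).$$

The denominator is at most $2+|\beta-1|\le21|\beta-1|$. Hence $|\pi(\xi)|\ge\eta^2/22\ge\varepsilon/22$, and (P) holds.

*Case 2: $|\beta-1|>\frac1{10}$ and $s=1$.* Take $\Psi=\eta^2\nu\chi_{\eta/20}$ directly in (5.1). Its support contains no old point. It also contains no recent Hessian point, because $\lambda$ is 1-Lipschitz. The function $\Psi$ vanishes at the recent gradient points, so the data are preserved.

On the support, $\ell_1$ and $\nu$ are $O(\eta)$. The derivatives of $\ell_1\Psi$ of order $j\le4$ are therefore $O(\eta^{4-j})$. As $\Psi(\xi)\ge\frac12\varepsilon\eta^2$ and $r=4$, alternative (Q) holds.

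*Case 3: $|\beta-1|\le\frac1{10}$ and $|\gamma-1|>\frac14$.* Take

$$\pi=\frac{\beta\nu-\gamma(\varepsilon/\eta)\lambda}{2(1+|\gamma|)}.$$

This affine function has gradient norm at most one, and it vanishes at all recent Hessian points, including $q_0$. The inequalities $|\beta-\gamma|\ge\frac35|\gamma-1|$ and $1+|\gamma|\le9|\gamma-1|$ give $|\pi(\xi)|\ge(\frac1{30}-o(1))\varepsilon$. Thus (P) holds.

*Case 4: $|\beta-1|\le\frac1{10}$ and $|\gamma-1|\le\frac14$.* Let $h(t)=2t-t^2$, and take

$$\psi=\min\{1,\eta^2/\varepsilon\}\ \nu\,\Big(\nu-2\nu(q_0)\,h\big(\lambda/\lambda(q_0)\big)\Big).$$

The coefficients of $\nu^2$, $\nu\lambda$ and $\nu\lambda^2$ are $O(1)$. The polynomial vanishes where $\nu=0$, and its gradient vanishes where $\nu=\lambda=0$. Its gradient also vanishes at $q_0$, because $h(1)=1$ and $h'(1)=0$. Thus $\psi$ is admissible. Its value is

$$\psi(\xi)=\min\{\varepsilon^2,\varepsilon\eta^2\}\big(1-2\gamma h(1/\beta)+o(1)\big),$$

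and $2\gamma h(1/\beta)\ge\frac32\cdot\frac{80}{81}>\frac75$. Hence (Q) holds, and the claim is proved.

**The moves at the gradient points.** Under (P), use the admissible polynomials $\pi\ell_{i-1}$, with

$$\delta_i=\theta^\sigma\varepsilon\,\delta_{i-1},\qquad i=1,\dots,s.$$

Under (Q), make the stated move at $q_1$. Then use the admissible polynomials $\ell_0\ell_{i-1}$, with

$$\delta_i=\theta^\sigma\delta_0\,\delta_{i-1},\qquad i=2,\dots,s.$$

Lemma 5.1(ii) provides the lower bounds on these polynomials at $\xi$ that are needed for (5.3). In both alternatives, $\delta_i/\delta_{i-1}=o(1)$ for $i=1,\dots,s$.

**Completion of the induction.** The next $\nu$ is a multiple of $\ell_s$. The next $\lambda$ is a multiple of $\pi$ if $s=1$ and (P) was used, and a multiple of $\ell_0$ otherwise. These functions vanish at the required points.

Before scaling, their absolute values at the new minimizer are at least $\theta^{A+2s\sigma}/40$ and $\theta^{B+2s\sigma}/40$, respectively. The exponents are as follows.

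| Case | $(A,B)$ | Next pair $(a',b')$ |
|---|---|---|
| $s\ge2$ | $\big((s+1)a+(s-1)b,\ a+b\big)$ | $(\rho-1,1)$ |
| $s=1$, (P) | $(2a+b,\ a)$ | $(\rho,1)$ |
| $s=1$, (Q) | $\big(\max\{2a,a+2b\},\ a+b\big)$ | $(2,\sqrt2)$ |

The first row covers both alternatives because $\varepsilon^{s+1}\eta\ge\varepsilon^{s+1}\eta^{s-1}$.

In every row, $(A,B)\le\rho\,(a',b')$:

- In the first row, equality follows from $\rho^2=(s+2)\rho-2$.
- In the second row, the two pairs in (5.2) give $(\rho^2,\rho)$ and $(4+\sqrt2,2)\le(\rho^2,\rho)$.
- In the third row, both pairs give $(2+2\sqrt2,\,2+\sqrt2)=\rho\,(2,\sqrt2)$.

As $R=\rho+3s\sigma$ and $a',b'\ge1$, the two values exceed $\theta_{k+1}^{a'}$ and $\theta_{k+1}^{b'}$ when $\theta_0$ is small. Scaling by factors of modulus at most one gives (b) for iteration $k+1$.

The same calculation gives $\frac12\delta_s\ge\theta_{k+1}^{a'}\ge\theta_{k+1}^\rho$. The first size of the next iteration is therefore $o(1)\delta_s$, so all sizes decrease as required by Lemma 5.1(ii). That lemma now gives (a) for iteration $k+1$.

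In the limit, $\|x_k-x^*\|\ge\theta_{k+1}^\rho=\exp(-CR^k)$, with $C=\rho R\log(1/\theta_0)$. Together with Section 5.2, this proves Theorem 5.1. ∎

## 6. Conclusions

A local phase that evaluates the KKT matrix at a predicted point raises the order of a globally convergent stabilized SQP method to $\rho(s,\alpha)$. The analysis requires a KKT limit point that satisfies an error bound and a semidefinite curvature condition, both of which follow from the SOSC. For deterministic methods with the same pattern of evaluations, this is the largest order that can hold in all dimensions, even for strongly convex problems. The degeneracy permitted by Assumption 4.1 therefore costs nothing in the order of convergence.

The results are asymptotic. No bound is given on the work spent in rejected runs, and no numerical performance is claimed. The lower bounds do not exclude a larger order in a fixed dimension, and they do not address randomized methods.

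For $s=1$, the restriction $\alpha\le1$ matters. On sufficiently smooth nonsingular systems, the sixth-order method of Cordero, Hueso, Martínez and Torregrosa [4] uses two evaluations of each kind. This amounts to order $\sqrt6>1+\sqrt2$ per pair of evaluations. The best order for $s=1$ and smoother data is not determined here.
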